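# On the statistical limits of high-dimensional wavelet eigenanalysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately scaling exponents can be estimated from the eigenvalues of wavelet random matrices. The $p$-variate measurements have length $n$. They consist of a low-dimensional operator fractional Brownian motion, whose exponents are at least $h$ and are equal or separated, plus independent Gaussian noise. The noise covariance is bounded, unknown and possibly nonstationary. The wavelet is orthonormal and compactly supported, with at least two vanishing moments. For $p\le n^{2h+1}/(\log n)^{4h+1}$, the minimax error among all functions of all eigenvalues at all scales is of order
$$n^{-\frac{2h+1}{4h+3}}+\big(p/n^{2h+1}\big)^{\frac1{4h+1}} .$$
The lower bound uses a single latent component. An estimator that also compares eigenvectors across scales replaces the second term by its square. In this range, therefore, eigenvalue methods are rate-optimal if and only if the three-way condition $p\,a/n=O(1)$ holds at the scale $a=n^{1/(4h+3)}$. We also find the minimax error of eigenvalue methods for all larger $p$.

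## 1 Introduction

The *wavelet transform* of a $p$-variate process $Y$ at the scale $2^j$ turns $n$ measurements into a $p\times N_j$ matrix $D_j$, where $N_j\approx n/2^j$. The associated *wavelet random matrix* is
$$\mathbf W(2^j)=N_j^{-1}D_jD_j^\top. \tag{1.1}$$
*Wavelet eigenanalysis* infers the scaling laws of $Y$ from the eigenvalues of these matrices (Abry and Didier (2018a, 2018b)). In this paper, we ask how much information those eigenvalues contain. The measurements are
$$Y(t)=PX(t)+Z(t),\qquad t=1,\dots,n, \tag{1.2}$$
where $X$ is an $r$-variate fractional process with exponents $h_1\le\dots\le h_r$, the $p\times r$ matrix $P$ is unknown, and $Z$ is noise.

The high-dimensional theory of (1.2) is due to Abry, Boniece, Didier and Wendt (2021a). They show that the top $r$ eigenvalues of $\mathbf W(a)$ grow like $a^{2h_q+1}$ and, under a simplicity condition, have asymptotically Gaussian logarithms. They work in the three-way regime
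$$p\,a/n=O(1), \tag{1.3}$$
and also require $n/a^{h_1+3/2}\to0$. Abry et al. (2021b) build a regression estimator on this theory. The rate established for it is slower than $n^{-(2h_1+1)/(4h_1+6)}$ and deteriorates further with the gaps between exponents. Abry et al. (2024) allow a growing number of components in a noise-free model. To our knowledge, no lower bound specific to the methodology is available. In particular, it was not known whether (1.3) marks a real barrier.

There is reason to suspect that it does not. Outside (1.3), noise adds a bias of order $pa/n$ to each large eigenvalue. In spiked models with independent observations, this bias can be estimated from the remaining eigenvalues and subtracted (Yata and Aoshima (2012), Wang and Fan (2017)). One might hope that a similar correction, using all scales at once, works for wavelet random matrices.

We show that no correction improves the order of the worst-case error when the noise covariance is only known to be bounded. For Gaussian models with equal or separated exponents, all at least $h$, Theorem 3.1 gives the exact minimax rate among all measurable functions of the wavelet spectra, for every $p$. The data themselves are more informative. For $p\le n^{2h+1}$, Theorem 3.2 shows that compressing $\mathbf W(a)$ by means of a coarse-scale wavelet matrix replaces the term $(p/n^{2h+1})^{1/(4h+1)}$ by its square. If the noise also decorrelates across scales, then at $p\asymp n^{2h+1}$ the eigenvalues allow only the accuracy $1/\log n$, whereas the compressed matrices give $n^{-(2h+1)/(4h+3)}$.

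The mechanism is as follows. Let $r=1$, let $x$ be the vector of wavelet coefficients of the signal at one scale, and let the rows of the noise have covariance $\Sigma$ there. The top eigenvalue of $D_jD_j^\top$ is roughly $|x|^2+p\,x^\top\Sigma x/|x|^2$. The other eigenvalues describe the spectrum of $\Sigma$, but say little about the position of its eigenspaces relative to $x$. This position matters, because no wavelet of the kind we consider whitens fractional Brownian motion (Lemma A.1). The main work is to turn this observation into a total variation bound for the joint law of all eigenvalues at all scales.

Several ingredients have precedents. The first term in our rate is the classical semiparametric rate for a memory parameter (Giraitis et al. (1997); see Gloter and Hoffmann (2007) for a noisy univariate model). Lower bounds for eigenvalue-based detection of a weak spike appear in Onatski et al. (2013) and Montanari et al. (2014), and Lemma 5.2 is the second moment argument of the latter paper. Here, by contrast, the spike may lie far above the bulk, and it is its size that must be hidden. Lemma 5.1 quantifies the idea of exchanging the noncentrality of a Wishart law for covariance (Steyn and Roux (1972)). The upper bounds use Prony's annihilation argument. Projection on low-frequency eigenvectors is used in fixed dimension by Chen and Hurvich (2006).

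Section 2 sets out the framework, Section 3 states the results, and Section 4 gives examples. Section 5 contains the proofs, and Section 6 lists open problems. Auxiliary statements are proved in the appendix.

## 2 Framework

### 2.1 Notation

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $\mathrm{TV}$ for total variation distance. For a finitely supported sequence $v$, let $\hat v(\omega)=\sum_tv(t)e^{-it\omega}$ and $X(v)=\sum_tv(t)X(t)$.

Fix $0<h<\bar h<1$, $\gamma>0$, $K\ge3$ and $r_0\in\mathbb N$. Positive constants $c,C$ depend only on these numbers and on the wavelet, and $n$ exceeds such a constant. We use the bound
$$\mathrm{TV}\big(\mathcal N(0,\Sigma_1),\mathcal N(0,\Sigma_2)\big)\le\tfrac32\|\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}-I\|_F \tag{2.1}$$
for positive definite $\Sigma_1,\Sigma_2$ (Devroye et al. (2018), Theorem 1.1).

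### 2.2 Measurements

Let $\mathcal M$ be the class of models (1.2) with $1\le r\le\min(r_0,p)$ that satisfy the following assumptions.

**Assumption (M1).** $X$ is an operator fractional Brownian motion with Hurst matrix $H=\mathrm{diag}(h_1,\dots,h_r)$. That is, $X$ is centered Gaussian with stationary increments, $X(0)=0$, and its generalized spectral density is $\big(\Lambda_{qq'}|\omega|^{-(h_q+h_{q'}+1)}\big)_{q,q'}$ for $\omega>0$ and the conjugate matrix for $\omega<0$. Here $\Lambda$ is positive semidefinite and $K^{-1}I\le\operatorname{Re}\Lambda\le KI$.

**Assumption (M2).** $h\le h_1\le\dots\le h_r\le\bar h$, and each difference $h_{q+1}-h_q$ is zero or at least $\gamma$.

**Assumption (M3).** The singular values of $P$ lie in $[K^{-1},K]$.

**Assumption (M4).** $Z$ is centered Gaussian and independent of $X$. The covariance matrix of $(Z(1),\dots,Z(n))\in\mathbb R^{pn}$ has norm at most $K$.

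Non-canonical scaling coordinates are absorbed into $P$. Spectral densities are normalized so that a scalar process with density $f$ satisfies $\operatorname{Var}X(v)=\int_{\mathbb R}|\hat v|^2f$ whenever $\sum_tv(t)=0$.

### 2.3 Wavelet analysis

**Assumption (W).** The real functions $\phi,\psi$ are the compactly supported scaling function and wavelet of an orthonormal multiresolution analysis, $\hat\phi(0)=1$, and $\psi$ has at least two vanishing moments.

This assumption is in force throughout. For $j\ge1$, Mallat's algorithm computes the coefficients $Y(w_{j,k})$, where the orthonormal, finitely supported sequences $w_{j,k}$ are defined by
$$2^{-j/2}\psi(2^{-j}u-k)=\sum_tw_{j,k}(t)\phi(u-t).$$
At octave $j$ we retain $N_j$ consecutive shifts $k$ for which $w_{j,k}$ is supported in $\{1,\dots,n\}$, with $n2^{-j}-C\le N_j\le n2^{-j}$. Only octaves with $N_j\ge1$ are considered. The retained coefficients form the matrix
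$$D_j=PX_j+Z_j$$
in (1.1). Adding an independent Gaussian matrix to $Z_j$ makes its entries i.i.d. with variance $K$. Hence Jensen's inequality gives
$$\mathbb E\|Z_j\|^2\le C(p+N_j). \tag{2.2}$$
Under (1.3), our noise therefore satisfies assumptions (A1) and (A2) of Abry et al. (2021a).

### 2.4 Estimators and risk

Estimators may depend on $n,p,r$ and the fixed constants. An *eigenvalue estimator* is any measurable function of the full spectra of all the matrices $\mathbf W(2^j)$. For $\mathcal C\subseteq\mathcal M$, let $\mathcal R_{\rm eig}(\mathcal C)$ be the infimum of those $t>0$ for which some eigenvalue estimator satisfies
$$\sup_{\mathcal C}\ \mathbb P\big(\max_q|\hat h_q-h_q|>t\big)\le1/4.$$
Define $\mathcal R_{\rm all}(\mathcal C)$ in the same way, allowing every function of the sample. Finally, put
$$S=n^{2h+1},\qquad\rho=\frac pS,\qquad\delta_0=S^{-\frac1{4h+3}},\qquad\delta_1=\min\Big\{\rho^{\frac1{4h+1}},\ \frac{\log(2+\rho)}{\log n},\ 1\Big\}.$$

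## 3 Main results

### 3.1 The information in wavelet eigenvalues

**Theorem 3.1.** *For all large $n$ and all $p\ge1$,*
$$c(\delta_0+\delta_1)\le\mathcal R_{\rm eig}(\mathcal M)\le C(\delta_0+\delta_1).$$
*If $\delta_1\ge\delta_0$, the lower bound already holds over the models in which $r=1$, $P=e_1$, the rows of $Z$ are independent, and the matrices $Z_j$ are independent.*

When $p/n^{2h+1}\to\infty$, the spectra may fail even to reveal the presence of a signal with exponent $h$. This follows by taking $h'=h$ and $\nu=\rho^{-1/2}$ in the next statement.

**Proposition 3.1.** *Let $p\ge2$ and $0<\nu\le1/16$. There is a prior on Gaussian noises with i.i.d. rows, independent $Z_j$, and covariance between $\frac34I$ and $\frac54I$, with the following property. Let $X$ be scalar with spectral density $|\omega|^{-(2h'+1)}$, where $h'\in[h,\bar h]$. Averaged over the prior, the joint laws of all wavelet spectra under $Y=e_1X+Z$ and under $Y=Z$ are at total variation distance at most*
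$$C\Big(\frac{n^{2h'+1}}{\nu p}+\nu^2\Big).$$

### 3.2 Consequences for statistical inference

Let $\mathcal M'\subset\mathcal M$ consist of the models whose noise decorrelates across octaves, in the sense that
$$\|\operatorname{Cov}(\operatorname{vec}Z_j,\operatorname{vec}Z_{j'})\|\le K2^{-\beta|j-j'|}\quad\text{for all }j,j', \tag{3.1}$$
with $\beta=h+1/4$. This class contains the models named at the end of Theorem 3.1. Thus $\mathcal R_{\rm eig}(\mathcal M')\asymp\delta_1$ whenever $\delta_1\ge\delta_0$.

**Theorem 3.2.** *For all large $n$ and all $p\le n^{2h+1}$,*
$$c\,\delta_0\le\mathcal R_{\rm all}(\mathcal M)\le C\big(\delta_0+\rho^{\frac2{4h+1}}\big),\qquad\mathcal R_{\rm all}(\mathcal M')\le C\delta_0.$$
*Both upper bounds are attained by functions of the matrices $\mathbf W(2^j)$. The lower bound holds for every $p$, even with $r=1$, known $P$ and stationary noise.*

**Corollary 3.1.** *Let $a_0=n^{1/(4h+3)}$ and $p=p(n)\le n^{2h+1}/(\log n)^{4h+1}$. The ratio $\mathcal R_{\rm eig}(\mathcal M)/\mathcal R_{\rm all}(\mathcal M)$ stays bounded if and only if $p\,a_0/n=O(1)$.*

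*Proof.* In this range $\delta_1\to0$ and $\delta_1\asymp\rho^{1/(4h+1)}=\delta_0\,(pa_0/n)^{1/(4h+1)}$. The ratio lies between $c(\delta_0+\delta_1)/(\delta_0+\delta_1^2)$ and $C(1+\delta_1/\delta_0)$. $\square$

**Remark 3.1.** Three restrictions should be kept in mind.

(i) The upper bounds hold for each $r\le r_0$. The lower bounds are proved with $r=1$.

(ii) The noises that produce the term $\delta_1$ are not stationary.

(iii) The estimators use the known lower bound $h$ to select their scales.

## 4 Examples

**Example 4.1.** For $h=1/2$, the theorems give the following orders of magnitude.

| $p$ | $n^{4/5}$ | $n$ | $n^{7/5}$ | $n^2$ |
|---|---|---|---|---|
| best eigenvalue estimator, on $\mathcal M$ or $\mathcal M'$ | $n^{-2/5}$ | $n^{-1/3}$ | $n^{-1/5}$ | $1/\log n$ |
| estimator of Theorem 3.2 | $n^{-2/5}$ | $n^{-2/5}$ | $n^{-2/5}$ | $n^{-2/5}$ on $\mathcal M'$ |

**Example 4.2.** Let $Z$ be stationary Gaussian with a spectral density matrix whose norm is bounded uniformly in $p$. Suppose $|\hat\psi(u)|\le C(1+|u|)^{-\alpha}$ with $\alpha>\max(1,h+3/4)$. Then (3.1) holds for a suitable $K$.

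Indeed, with $a=2^j$, relation (78) of Moulines et al. (2007) gives $|\hat w_{j,0}(\lambda)|\le Ca^{1/2}|a\lambda|^2(1+a|\lambda|)^{-\alpha-2}$ on $(-\pi,\pi)$. Let $v$ be a combination of the $w_{j,k}$ with coefficients in $\mathbb R^p$. Periodization gives $\int_{-\pi}^\pi|\hat v|^2|\lambda|^{\pm2\beta}\le Ca^{\mp2\beta}|v|^2$. If $v'$ is such a combination at octave $j'\ge j$, the Cauchy–Schwarz inequality yields $\int_{-\pi}^\pi|\hat v||\hat v'|\le C2^{-\beta(j'-j)}|v||v'|$. This implies (3.1).

## 5 Proofs of the main results

### 5.1 Proving the lower bounds

Suppose two priors are supported on models with $r=1$ and with exponents $h$ and $h+\delta$, respectively. If the resulting laws of a statistic are within distance $1/3$, then estimators based on that statistic have risk at least $\delta/2$. Otherwise they would give a test whose two error probabilities sum to at most $1/2$.

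The core of the argument concerns one octave and a deterministic signal. Let $p'=p-1\ge1$. For $x\in\mathbb R^N$ and positive definite $\Sigma$, let $\mathcal L(x,\Sigma)$ be the law of the spectrum of $DD^\top$, where
$$D=e_1x^\top+G\Sigma^{1/2}$$
and $G$ is a standard Gaussian $p\times N$ matrix. For other symmetric $\Sigma$, let $\mathcal L(x,\Sigma)$ be the point mass at zero. For every orthogonal $O$,
$$\mathcal L(Ox,O\Sigma O^\top)=\mathcal L(x,\Sigma). \tag{5.1}$$

For $0<\nu\le1/16$, let $\Gamma$ be a symmetric $N\times N$ matrix with density proportional to $\exp(-N\operatorname{tr}\Gamma^2/(4\nu^2))$. It satisfies $\mathbb P(\|\Gamma\|>2\nu+t)\le2e^{-Nt^2/(4\nu^2)}$ (Davidson and Szarek (2001)). Hence
$$\mathbb P(\|\Gamma\|>1/4)\le C\nu^2/N. \tag{5.2}$$
Define
$$\mathcal Q(x,A)=\mathbb E\,\mathcal L(x,I+A+\Gamma),\qquad d(x,x')=|x-x'|\,(|x|+|x'|).$$
The invariance (5.1) also holds for $\mathcal Q$.

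Next, fix a lag $L\ge1$ and let $N\ge8L$. Split the first $N'=4L\lfloor N/(4L)\rfloor\ge2N/3$ indices into quadruples $(k,k+L,k+2L,k+3L)$. With $\sigma_x=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $\sigma_z=\begin{pmatrix}1&0\\0&-1\end{pmatrix}$, let $\Theta_1,\Theta_2,\Theta_3$ act on each quadruple as
$$I_2\otimes\sigma_x,\qquad\sigma_x\otimes\sigma_z,\qquad\sigma_z\otimes\sigma_z,$$
and as zero on the remaining coordinates. Let $\Theta_0$ be the projection on those remaining coordinates. The displayed matrices are symmetric, traceless, anticommuting involutions. For every unit vector $u\in\mathbb R^3$, therefore,
$$\Theta(u)=\Theta_0+u_1\Theta_1+u_2\Theta_2+u_3\Theta_3$$
is a symmetric involution. The dimensions of its two eigenspaces do not depend on $u$ and are at least $N/3$.

**Proposition 5.1.** *Let $\nu=1/16$, $0<\varepsilon\le1/20$ and $0<\kappa\le1$. Put $\overline{\mathcal Q}(x)=\mathbb E\,\mathcal Q(x,\varepsilon\Theta(u))$, with $u$ uniform on the unit sphere. If $|x^\top\Theta_1x|\ge\kappa|x|^2$, then for every $x'$,*
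$$\mathrm{TV}\big(\overline{\mathcal Q}(x),\overline{\mathcal Q}(x')\big)\le C\Big(\varepsilon+\frac{d(x,x')}{\kappa p'\varepsilon}+\frac1N\Big).$$

Thus a signal that is correlated at lag $L$ can have its energy changed by a small multiple of $p$ with little effect on the law of the spectrum. No relation among $p$, $N$ and $|x|$ is required. Propositions 5.1 and 3.1 are proved in Section 5.2, and we assume them for now.

**Proof of the lower bound $c\delta_0$.** Let $a_*$ be dyadic and within a factor 2 of $n^{1/(4h+3)}$. Let $\delta=c_1\delta_0$, with $c_1$ small. Then $\delta\sqrt{n/a_*}\le Cc_1$ and $\delta a_*^{2h+1}\le Cc_1$. Take the densities $f,f',\tilde f$ and processes $X,X',\tilde X$ of Lemma A.2. Both $X$ and $X'$ satisfy (M1) and (M2).

Let $Z_0$ be an independent stationary Gaussian process with spectral density
$$f-\tilde f\le C\delta a_*^h|\omega|^{-(h+1)}\mathbf 1_{\{|\omega|>1/a_*\}}.$$
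By (A.3), its covariance operator on $\mathbb Z$ has norm at most $Cc_1$. Moreover, $X$ has the law of $\tilde X+Z_0-Z_0(0)$. Conditioning on $Z_0$ and using Lemma A.2(i), we get
$$\mathrm{TV}(X,X'+Z_0)\le Cc_1+C\,\mathbb E|Z_0(0)|\le C\sqrt{c_1}.$$
Now compare the signal $e_1X$ in standard white noise with the signal $e_1X'$ in standard white noise plus $e_1Z_0$. For small $c_1$, this gives $\mathcal R_{\rm eig}(\mathcal M)\ge\mathcal R_{\rm all}(\mathcal M)\ge c\delta_0$. $\square$

**Proof of the lower bound $c\delta_1$ when $\delta_1\ge\delta_0$.** In this case $p\ge2$. Put $m=\min\{\rho^{1/(4h+1)},1/\log n\}$, so that $m\ge\delta_0$. Let $a_*=2^{j_*}$ be the largest dyadic number not exceeding $nm^2$, and let $\delta=c_1m$. Then $a_*\to\infty$ and
$$\delta\sqrt{n/a_*}\le2c_1,\qquad\delta\,n\,a_*^{2h}\le c_1p,\qquad n/a_*\ge(\log n)^2. \tag{5.3}$$
Take $X,X',\hat X$ from Lemma A.2. Since $a_*^{-2\delta}\ge e^{-2c_1}$, both $X$ and $X'$ are admissible. Write $x_j,\hat x_j\in\mathbb R^{N_j}$ for the wavelet coefficients of $X$ and $\hat X$.

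*Correlation of the signal.* By Lemma A.1(ii) and (iii), there is a lag $L$ at which the covariance of the sequence $x_j$ has modulus at least $c2^{j(2h+1)}$, except possibly for finitely many $j$ at which it vanishes. At each exceptional octave, add the sequence $(\zeta_k+\zeta_{k+L})/2$ to the wavelet coefficients of the first row of the noise, where the $\zeta_k$ are new independent standard Gaussians. We do this under both hypotheses, and count the added sequence as part of $x_j$ and of $\hat x_j$. Its covariance matrix has norm at most 1, and the lower bound at lag $L$ now holds for every $j$.

By Lemma A.1(i), the covariance matrix of $x_j$ has norm at most $C2^{j(2h+1)}$. Chebyshev's inequality, applied to $x_j^\top\Theta_1x_j$ and $|x_j|^2$, gives a constant $\kappa>0$ such that
$$\mathbb P\big(|x_j^\top\Theta_1x_j|<\kappa|x_j|^2\big)\le C/N_j,\qquad j\le j_*. \tag{5.4}$$

*The prior on the noise.* Independently for $j\le j_*$, draw
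$$\Sigma_j=I+\varepsilon_j\Theta(u^{(j)})+\Gamma_j,\qquad\varepsilon_j=\sqrt{c_1}\,2^{-h(j_*-j)/2},$$
in dimension $N_j$, as in Proposition 5.1. Let the rows of the noise be i.i.d. Gaussian vectors in $\mathbb R^n$, apart from the additions above. Their covariance is $\Sigma_j$ on the span of the retained $w_{j,k}$ for each $j\le j_*$, and the identity on the orthogonal complement of these spans.

Condition the prior on the event that all $\|\Gamma_j\|\le1/4$. Every resulting noise then satisfies (M4) and has independent rows and octaves. By (5.2), the conditioning changes the law of the spectra by at most $C\sum_{j\le j_*}N_j^{-1}$, so we may calculate without it.

*Comparison of the spectra.* Given the signal, the spectra at different octaves are independent. For $j>j_*$ we have $x_j=\hat x_j$. For $j\le j_*$, Lemma A.2(ii), the Cauchy–Schwarz inequality and (5.3) give
$$\mathbb E\,d(x_j,\hat x_j)\le C\delta\,2^{h(j_*-j)/2}\,n2^{2hj}\le Cc_1\,p\,2^{-3h(j_*-j)/2}.$$
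Apply Proposition 5.1 at each octave, conditionally on the two signals, and use (5.4). The joint laws of all spectra under $X$ and under $X'$ are at distance at most
$$\mathrm{TV}(\hat X,X')+C\sum_{j\le j_*}\Big(\varepsilon_j+\frac{\mathbb E\,d(x_j,\hat x_j)}{p\,\varepsilon_j}+\frac1{N_j}\Big)\le C\sqrt{c_1}+\frac C{(\log n)^2}.$$
For small $c_1$, the risk is therefore at least $cm$. This proves the claim when $\rho$ is bounded by any fixed constant $\rho_0$.

If $\rho>\rho_0$, put $h'=\min\{h+\log\rho/(4\log n),\bar h\}$. Then $n^{2h'+1}/p\le\rho^{-1/2}$. Apply Proposition 3.1 with $\nu=\rho^{-1/4}$ to each of the exponents $h$ and $h'$. The two laws of the spectra are within distance $C\rho_0^{-1/4}$. For large $\rho_0$, the risk is at least $(h'-h)/2\ge c\delta_1$. $\square$

### 5.2 Proving Propositions 3.1 and 5.1

We use two operations that change the law of the spectrum only slightly. The first moves a small part of $xx^\top$ into the noise covariance. The second alters one eigenvalue of that covariance.

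**Lemma 5.1.** *Let $x_t=x+t(x'-x)$ and $A_t=A+(xx^\top-x_tx_t^\top)/p'$. If $A_t\ge-I/2$ for $0\le t\le1$, then*
$$\mathrm{TV}\big(\mathcal Q(x,A),\mathcal Q(x',A_1)\big)\le6\,d(x,x')/p'+C\nu^2/N.$$

*Proof.* By (5.2), it suffices to fix $\Gamma$ with $\|\Gamma\|\le1/4$. Then $\Sigma_t=I+A_t+\Gamma\ge I/4$. Fix a Borel set $\mathcal B$. Let $F(M,\Sigma)$ be the probability that the spectrum of $DD^\top$ lies in $\mathcal B$ when $D=M+G\Sigma^{1/2}$. This function is smooth. Write $\partial_i[y]$ for its derivative in the $i$-th row $M_i$ of $M$, in the direction $y$.

Since $F$ is invariant under rotations of rows 1 and $i$, we have $\partial_i[M_1]F=\partial_1[M_i]F$ for $i\ge2$ and all $M$. Differentiate this identity in $M_i$, in the direction $y$, and set $M=e_1z^\top$. The result is
$$\partial_i[y]\partial_i[z]F=\partial_1[y]F,\qquad i\ge2.$$
By the heat equation for Gaussian densities, the derivative of $F$ in $\Sigma$ in the direction $zy^\top+yz^\top$, at $M=e_1z^\top$, is therefore
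$$\sum_{i=1}^p\partial_i[y]\partial_i[z]F=p'\,\partial_1[y]F+\partial_1[y]\partial_1[z]F.$$
Take $z=x_t$ and $y=x'-x$. The first-order terms cancel along the path, leaving
$$\frac{d}{dt}F(e_1x_t^\top,\Sigma_t)=-\frac1{p'}\,\partial_1[y]\partial_1[z]F.$$
The last second derivative equals $\mathbb E[\mathbf 1_{\mathcal B}(\xi_y\xi_z-\mathbb E\xi_y\xi_z)]$, where $\xi_y=\langle G_1,\Sigma_t^{-1/2}y\rangle$. Its modulus is at most $4\sqrt2\,|y||z|\le6\,d(x,x')$. Integrate over $t$. $\square$

**Lemma 5.2.** *Let $E$ be a subspace of dimension at least $N/4$ that is orthogonal to $x$ and contained in an eigenspace of $A$. For every unit vector $v\in E$ and every $\theta\in\mathbb R$,*
$$\mathrm{TV}\big(\mathcal Q(x,A+\theta vv^\top),\mathcal Q(x,A)\big)\le C|\theta|/\nu.$$

*Proof.* We may assume $|\theta|\le\nu/4$. Orthogonal maps of $E$ fix $x$ and $A$, so by (5.1) we may take $v$ uniform on the unit sphere of $E$. It is then enough to compare $\Gamma+\theta vv^\top$ with $\Gamma$.

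Let $v'$ be an independent copy of $v$, and let $g$ be standard Gaussian. The even moments of $\langle v,v'\rangle$ are at most those of $g/\sqrt{\dim E}$. The second moment of the likelihood ratio is thus
$$\mathbb E\exp\Big(\frac{N\theta^2\langle v,v'\rangle^2}{2\nu^2}\Big)\le\mathbb E\,e^{2\theta^2g^2/\nu^2}=(1-4\theta^2/\nu^2)^{-1/2}\le1+C\theta^2/\nu^2.$$
The claim follows from the Cauchy–Schwarz inequality. $\square$

**Proof of Proposition 3.1.** Construct a noise with i.i.d. rows as in Section 5.1, now with $\Sigma_j=I+\Gamma_j$ at every octave, conditioned on $\|\Gamma_j\|\le1/4$. Apply Lemma 5.1 with $x'=0$, and then Lemma 5.2 with $E=\mathbb R^{N_j}$. This gives
$$\mathrm{TV}\big(\mathcal Q(x_j,0),\mathcal Q(0,0)\big)\le C|x_j|^2/(\nu p)+C\nu^2/N_j.$$
The conditioning costs another $C\nu^2/N_j$. Finally, $\sum_jN_j^{-1}\le C$, and $\sum_j\mathbb E|x_j|^2\le Cn^{2h'+1}$ by Lemma A.1(i). $\square$

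The proof of Proposition 5.1 has three steps. In **(a)**, a weak signal is removed altogether. In **(b)**, the law for a strong signal is reduced to a function of one real parameter $\mu$. In **(c)**, the random choice of $u$ is shown to spread $\mu$ over a long interval.

**Proof of Proposition 5.1.** Write $b=p'\varepsilon$, $d=d(x,x')$, $s=|x|^2$ and $s'=|x'|^2$. We may assume $d\le\kappa b$. For every symmetric $B$ with $\|B\|\le1$,
$$|x^\top Bx-x'^\top Bx'|\le d. \tag{5.5}$$
In particular, $|s-s'|\le d$.

For fixed $u$, write $\Theta=\Theta(u)$. The vector $x$ lies in a plane $\Pi$ spanned by a $(+1)$-eigenvector and a $(-1)$-eigenvector of $\Theta$. Decompose $\Theta=\Theta_\Pi+\Theta_\perp$ along $\Pi$ and $\Pi^\perp$. We write $\approx$ between laws at distance at most $C(\varepsilon+1/N)$.

**(a)** Suppose $\min(s,s')<4b$, so that $s,s'<5b$. By Lemma 5.1,
$$\mathcal Q(x,\varepsilon\Theta)\approx\mathcal Q(0,\varepsilon\Theta+xx^\top/p').$$
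The last matrix agrees with $\varepsilon\Theta$ on $\Pi^\perp$, and its two eigenvalues on $\Pi$ lie in $[-\varepsilon,6\varepsilon]$. Use Lemma 5.2 to change one of them to $\varepsilon$, taking for $E$ the span of its eigenvector and the $(+1)$-eigenspace of $\Theta_\perp$. Change the other to $-\varepsilon$ in the same way.

The resulting matrix is orthogonally conjugate to $\varepsilon\Theta$. Hence $\mathcal Q(x,\varepsilon\Theta)\approx\mathcal Q(0,\varepsilon\Theta)$. The same holds for $x'$, which settles this case.

**(b)** From now on, $s,s'\ge4b$. Put $\tau=x^\top\Theta x$. On $\Pi$, the matrix $xx^\top+b\Theta_\Pi$ has trace $s$ and determinant $-b^2-b\tau$. Write its spectral decomposition as $\mu vv^\top+\mu_-v_-v_-^\top$, where
$$\mu=\mu(s,\tau)=s/2+\sqrt{s^2/4+b^2+b\tau}. \tag{5.6}$$
Weyl's inequality gives $|\mu-s|\le b$ and $|\mu_-|\le b$.

Let $y=\sqrt\mu\,v$, with the sign chosen so that $\langle x,y\rangle\ge0$. Then
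$$\tfrac12|x-y|\,|x+y|\le\|xx^\top-yy^\top\|\le2b,\qquad|x|+|y|\le\sqrt2\,|x+y|.$$
Hence $d(x,y)\le6b$. On the segment from $x$ to $y$ we have $\|xx^\top-x_tx_t^\top\|\le d(x,y)$. Since $7\varepsilon<1/2$, Lemma 5.1 applies. Combining it with Lemma 5.2, we obtain
$$\mathcal Q(x,\varepsilon\Theta)\approx\mathcal Q\big(y,\varepsilon\Theta_\perp+(\mu_-/p')v_-v_-^\top\big)\approx\mathcal Q\big(y,\varepsilon\Theta_\perp+\varepsilon v_-v_-^\top\big).$$
In the last expression, $y$ spans the kernel of the matrix, and the other eigenvalues are $\pm\varepsilon$ with fixed multiplicities. By (5.1), this law depends on $(x,u)$ only through $|y|^2=\mu$.

The same reduction applies to $x'$. It remains to compare the laws of $\mu$ and $\mu'$ when $u$ is uniform.

**(c)** By Archimedes' theorem, $\tau$ is uniform on $[\tau_0-k,\tau_0+k]\subseteq[-s,s]$, where
$$\tau_0=x^\top\Theta_0x,\qquad k=\max_{|u|=1}x^\top(\Theta(u)-\Theta_0)x\ge\kappa s.$$
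By (5.5), the corresponding quantities for $x'$ satisfy $|\tau_0-\tau_0'|\le d$ and $|k-k'|\le d$. In particular, $k'>0$.

By (5.6), $\mu$ has density $(2\mu-s)/(2bk)$ on an interval $\mathcal I$. On this interval $s/2\le2\mu-s\le3s/2$, so the density is at most $3/(4\kappa b)$. Likewise, $\mu'$ has density $(2\mu-s')/(2bk')$ on an interval $\mathcal I'$.

On the convex set $\{s\ge4b,\ |\tau|\le s\}$, we have $|\partial_s\mu|\le3/2$ and $|\partial_\tau\mu|\le1/2$. Corresponding endpoints of $\mathcal I$ and $\mathcal I'$ therefore differ by at most $3d$. On $\mathcal I\cap\mathcal I'$, the ratio of the second density to the first is at least $(1-2d/s)(1-d/k)$. Consequently,
$$\mathrm{TV}(\mu,\mu')\le6d\cdot\frac3{4\kappa b}+\frac{2d}s+\frac dk\le\frac{6d}{\kappa b}.\qquad\square$$

### 5.3 Proving the upper bounds

All estimates are truncated to $[0,1]$. The argument uses a bounded number of moment estimates. By Markov's inequality, the resulting bounds hold together with probability at least $3/4$, uniformly over the class, once the constants are large. We work on that event.

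Write $a=2^j$ and $\bar X_j=a^{-H-I/2}X_j$. By Lemma A.1(i), the covariance matrix of each row of $\bar X_j$ has norm at most $C$. The entries of $N_j^{-1}\bar X_j\bar X_j^\top$ thus have variance $O(1/N_j)$. With Lemma A.1(ii), this gives, at each octave used below,
$$\|N_j^{-1}\bar X_j\bar X_j^\top-B\|\le C\big(N_j^{-1/2}+a^{-(2h+1)}\big), \tag{5.7}$$
where
$$B=\int|\hat\psi(u)|^2\,|u|^{-H-I/2}(\operatorname{Re}\Lambda)|u|^{-H-I/2}\,du,\qquad cI\le B\le CI.$$
Fix a coarse octave $J$ such that $N_J$ is bounded, but large enough for (5.7) to give $cI\le\bar X_J\bar X_J^\top\le CI$. Then $2^J\asymp n$.

**Proof of the upper bound in Theorem 3.1.** Put $N=(\delta_0+\rho^{1/(4h+1)})^{-2}$. We first show that the risk is at most $CN^{-1/2}$. This is trivial unless $N$ exceeds a large constant. In that case, use $2\cdot4^r$ consecutive octaves with $N_j\asymp N$. Their scales tend to infinity.

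By (5.7) and the Courant–Fischer principle, the nonzero eigenvalues of $N_j^{-1}PX_jX_j^\top P^\top$ equal those of $Pa^{H+I/2}Ba^{H+I/2}P^\top$ up to a relative error $C(N^{-1/2}+N^{2h+1}/S)$. In particular, the nonzero singular values $\sigma$ of $PX_j$ satisfy
$$\sigma^2\ge cNa^{2h+1}\asymp SN^{-2h}. \tag{5.8}$$

Let $Q$ and $V$ be orthonormal bases of the column space of $P$ and the row space of $X_j$. They are independent of $Z$, so $\|Q^\top Z_jV\|\le C$. Apply Lemma A.3 with (2.2) and (5.8). The top $r$ eigenvalues of $\mathbf W(2^j)$ equal those of $Pa^{H+I/2}Ba^{H+I/2}P^\top$ up to a relative error
$$C\big(N^{-1/2}+N^{2h+1}/S+\rho N^{2h}\big)\le CN^{-1/2}.$$
Lemma A.4 now gives an eigenvalue estimator with error $CN^{-1/2}$.

For the logarithmic bound, let $\ell_1\le\dots\le\ell_r$ be the top eigenvalues of $D_JD_J^\top$. The nonzero squared singular values of $PX_J$ are of order $n^{2h_q+1}$, and $\|Z_J\|^2\le Cp$. Hence $\ell_q+p\asymp n^{2h_q+1}+p$. The estimator
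$$\hat h_q=\frac{\log(\ell_q+p)}{2\log n}-\frac12$$
therefore has error at most $C\log(2+\rho)/\log n$. Choose whichever estimator has the smaller bound. $\square$

**Proof of the upper bounds in Theorem 3.2.** Condition (3.1) holds on $\mathcal M$ with $\beta=0$, and on $\mathcal M'$ with $\beta=h+1/4$. Put $N=(\delta_0+\rho^{2/(4h+1)})^{-2}$ in the first case and $N=\delta_0^{-2}$ in the second. As before, assume $N$ is large and use $2\cdot4^r$ consecutive octaves with $N_j\asymp N$. Define
$$A=(D_J^\top D_J+SI)^{-1/2},\qquad U=D_JA.$$
We apply Lemma A.4 to the top eigenvalues of $U^\top\mathbf W(2^j)U$. These are functions of the wavelet random matrices, because $UU^\top$ is a function of $\mathbf W(2^J)$.

*The compression preserves the signal.* We have $\|U\|\le1$, $\|Z_J\|^2\le Cp\le CS$, $\|P^\top Z_J\|\le C$ and $X_JX_J^\top\ge cSI$. Given a unit vector $\xi\in\mathbb R^r$, choose $z$ with $X_Jz=\xi$ and $|z|^2\le C/S$, and put $y=A^{-1}z$. Then
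$$Uy=P\xi+Z_Jz,\qquad|y|^2=|D_Jz|^2+S|z|^2\le C,\qquad\langle P\xi,Uy\rangle\ge K^{-2}-CS^{-1/2}.$$
Thus $|U^\top P\xi|\ge c$, and the singular values of $R=U^\top P$ lie in $[c,K]$. In particular, (5.8) holds for $RX_j$.

*The compression reduces the noise.* We have $U=PX_JA+Z_JA$ and $\|A\|\le S^{-1/2}$. It follows that $\|X_JA\|\le C$. Hence $U^\top Z_j$ is a matrix of bounded norm times
$$F=\begin{pmatrix}P^\top Z_j\\ S^{-1/2}Z_J^\top Z_j\end{pmatrix}.$$
By (3.1), $\|\mathbb EZ_J^\top Z_j\|\le CpN^{-\beta}$. Each entry of $Z_J^\top Z_j$ has variance at most $2K^2p$, and the number of rows is bounded. Since $p\le S$,
$$\|F\|_F^2\le C\Delta,\qquad\Delta=N+p^2N^{-2\beta}/S.$$
The matrix $F$ is independent of $\bar X_j$, so $\|F\bar X_j^\top\|^2\le C\Delta$. With $V=\bar X_j^\top(\bar X_j\bar X_j^\top)^{-1/2}$, we conclude that
$$\|U^\top Z_j\|^2\le C\Delta,\qquad\|U^\top Z_jV\|^2\le C\Delta/N.$$

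Apply Lemma A.3 to $U^\top D_j=RX_j+U^\top Z_j$. The relative change in each nonzero squared singular value $\sigma^2$ of $RX_j$ is at most
$$C\Big(\sqrt{\Delta/(N\sigma^2)}+\Delta/\sigma^2\Big)\le C\big(1/N+\Delta/\sigma^2\big).$$
By (5.7) and (5.8), the top eigenvalues of $U^\top\mathbf W(2^j)U$ equal those of $Ra^{H+I/2}Ba^{H+I/2}R^\top$ up to a relative error
$$C\big(N^{-1/2}+N^{2h+1}/S+\rho^2N^{2h-2\beta}\big)\le CN^{-1/2}.$$
The matrix $R$ is the same at all the octaves used. Lemma A.4 completes the proof. $\square$

## 6 Conclusion and open problems

Over the Gaussian class $\mathcal M$, no correction based on wavelet spectra reduces the worst-case order of the error caused by high-dimensional noise. In the range of Corollary 3.1, condition (1.3) at the optimal scale marks exactly where eigenvalue methods stop being rate-optimal. Beyond that point, the alignment of eigenvectors across scales carries further information.

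Three questions remain. (i) Does the term $\delta_1$ persist for stationary noise? Our prior relies on rotation invariance in the time index. (ii) Does the lower bound hold for each fixed $r\ge2$? (iii) What is the order of $\mathcal R_{\rm all}(\mathcal M)$ when $\rho^{2/(4h+1)}$ dominates $\delta_0$?

## Appendix A. Auxiliary statements

Write $\Psi_j=\hat w_{j,0}$ and $a=2^j$. Assumption (W) gives the standard identities (see Hernández and Weiss (1996))
$$\begin{gathered}\Psi_j(\omega)\hat\phi(\omega)=a^{1/2}\hat\psi(a\omega),\qquad|\hat\phi(\omega)|^2=|\hat\phi(2\omega)|^2+|\hat\psi(2\omega)|^2,\\ \sum_k|\hat\phi(\omega+2\pi k)|^2=\sum_k|\hat\psi(\omega+2\pi k)|^2=1.\end{gathered} \tag{A.1}$$
By compactness of the supports, they hold at every $\omega$. Iterating the second identity gives
$$1-|\hat\phi(\omega)|^2=\sum_{i\le0}|\hat\psi(2^i\omega)|^2\le C\omega^4,\qquad\sum_{i\in\mathbb Z}|\hat\psi(2^i\omega)|^2=1\quad(\omega\ne0). \tag{A.2}$$
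For any finitely supported $v$, any $a\ge1$ and any $s\in[1+h,3]$, Parseval's identity on each period gives
$$\int_{|\omega|>1/a}|\hat v|^2|\omega|^{-s}\le Ca^s|v|^2. \tag{A.3}$$

**Lemma A.1.** *Let $s\in[1+h,3]$, $a=2^j$ and $c_s(\ell)=\int e^{i\ell u}|\hat\psi(u)|^2|u|^{-s}du$.*

(i) *If $v$ is a finite combination of the $w_{j,k}$, $k\in\mathbb Z$, then $\int|\hat v|^2|\omega|^{-s}\le Ca^s|v|^2$.*

(ii) *Uniformly in $j,\ell,s$, we have $\int e^{ia\ell\omega}|\Psi_j|^2|\omega|^{-s}=a^sc_s(\ell)+O(1)$.*

(iii) *There is an integer $L\ge1$ with $c_s(L)\ne0$.*

(iv) *If $v$ is a finite combination of the $w_{j',k}$ with $j'>j$, then $\int|\hat v|^2|\omega|^{-s}\ge ca^s|v|^2$.*

*Proof.* (i) By (A.1), $\Psi_j$ has a double zero at the origin. The sequence $w_{j,0}$ has unit norm and support in $[-Ca,Ca]$, so Taylor's formula gives $|\Psi_j(\omega)|^2\le Ca(a\omega)^4$. Write $\hat v(\omega)=\hat z(a\omega)\Psi_j(\omega)$ with $|z|=|v|$. The integral over $|\omega|\le1/a$ is then at most $Ca^s|v|^2$, and (A.3) covers the rest.

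(ii) By (A.1), the error is at most $\int|\Psi_j|^2(1-|\hat\phi|^2)|\omega|^{-s}$. By (A.2), this is at most $C\int|\Psi_j|^2\min(1,|\omega|^{-s})\le C$.

(iii) The function $g(\theta)=\sum_k|\hat\psi(\theta+2\pi k)|^2|\theta+2\pi k|^{-s}$ is continuous and even, with Fourier coefficients $c_s(\ell)/(2\pi)$. Its $k=0$ term vanishes at the origin, so (A.1) gives $g(0)\le(2\pi)^{-s}$. On the other hand, (A.2) gives $\int|\hat\psi(u)|^2|u|^{-1}du=2\log2$. Jensen's inequality for the probability measure $|\hat\psi|^2du/(2\pi)$ shows that the mean of $g$ is at least $(2\log2)^s(2\pi)^{-s}$. Since $2\log2>1$, the function $g$ is not constant.

(iv) The function $\sum_tv(t)\phi(\cdot-t)$ lies in the approximation space at scale $a$. Hence $\hat v(\omega)\hat\phi(\omega)=a^{1/2}\hat z(a\omega)\hat\phi(a\omega)$ with $|z|=|v|$. By (A.1) and Dini's theorem, there is $k_0$ such that $\sum_{|k|\le k_0}|\hat\phi(\theta+2\pi k)|^2\ge1/2$ on $[-\pi,\pi]$. Since $|\hat\phi|\le1$, the integral of $|\hat v|^2$ over $|\omega|\le(2k_0+1)\pi/a$ is at least $\pi|v|^2$. The claim follows. $\square$

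The next lemma couples two fractional Brownian motions, up to a small error in total variation, so that their coarse wavelet coefficients agree exactly. Distances between processes refer to their values at $t=1,\dots,n$.

**Lemma A.2.** *Let $2\le a_*=2^{j_*}\le n$ and $0<\delta\le\bar h-h$. Suppose $\eta=\delta\sqrt{n/a_*}$ is smaller than a suitable constant. Let $X,X',\tilde X$ be centered Gaussian processes with stationary increments, vanishing at 0, with spectral densities*
$$f(\omega)=|\omega|^{-(2h+1)},\qquad f'(\omega)=|a_*\omega|^{-2\delta}f(\omega),\qquad\tilde f=\min(f,f').$$

(i) *We have $\mathrm{TV}(X',\tilde X)\le C\eta$. For every constant $z$, we have $\mathrm{TV}(X',X'+z)\le Ca_*^\delta|z|$.*

(ii) *There is a Gaussian vector $\hat X$, defined jointly with $X$, such that $\mathrm{TV}(\hat X,X')\le C\eta$. The wavelet coefficients satisfy $\hat x_j=x_j$ for $j>j_*$, and*
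$$\mathbb E|\hat x_j|^2\le Cn2^{2hj},\qquad\mathbb E|\hat x_j-x_j|^2\le C\delta^22^{h(j_*-j)}\,n2^{2hj},\qquad j\le j_*.$$

*Proof.* (i) Pass to the $n$ increments, whose spectral densities on $[-\pi,\pi]$ we call $g'$ and $\tilde g$. Put $\theta=2h+2\delta-1$, which stays in a compact subset of $(-1,1)$. Then
$$g'\ge g_0:=|e^{i\lambda}-1|^2f'(\lambda)\asymp a_*^{-2\delta}|\lambda|^{-\theta},\qquad g'-\tilde g=\chi g_0,$$
where $\chi(\lambda)=(1-|a_*\lambda|^{2\delta})_+\le2\delta\log_+(1/|a_*\lambda|)$.

Let $q_1,\dots,q_n$ be real polynomials in $e^{i\lambda}$ of degree less than $n$, orthonormal in $L^2(g')$. Each is reproduced by convolution with the Dirichlet kernel. For $|\lambda|\le1/2$, Bessel's inequality therefore gives
$$g_0(\lambda)\sum_k|q_k(\lambda)|^2\le Cg_0(\lambda)\int_{-\pi}^\pi\frac{n^2}{1+n^2(\lambda-u)^2}\,\frac{du}{g_0(u)}\le Cn\Big(1+\frac1{n|\lambda|}\Big)^\theta.$$
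Here we used $\int_{\mathbb R}|u|^\theta(1+(t-u)^2)^{-1}du\le C(1+|t|)^\theta$.

The whitened difference of the two covariance matrices has entries $\int q_k\bar q_l\chi g_0$. By Bessel's inequality again, its squared Frobenius norm is at most
$$\int\chi^2g_0\sum_k|q_k|^2\le C\delta^2\frac n{a_*}\int_0^1(\log u)^2(2/u)^{\max(\theta,0)}du\le C\eta^2.$$
Now (2.1) gives the first claim.

Adding $z$ to $X'$ shifts only its first increment. The constant coefficient of a polynomial $q$ has squared modulus at most $\int|q|^2g'\cdot\int1/g_0$. The squared Mahalanobis length of the shift is thus at most $z^2\int1/g_0\le Cz^2a_*^{2\delta}$. This gives the second claim.

(ii) Represent $X$ and $\tilde X$ as spectral integrals against the same Gaussian measure. Their difference has spectral density
$$(f^{1/2}-\tilde f^{1/2})^2\le\delta^2f(\omega)\log_+^2|a_*\omega|\le C\delta^2a_*^h|\omega|^{-(h+1)}\mathbf 1_{\{|\omega|>1/a_*\}}. \tag{A.4}$$
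Let $\mathcal V$ be the span of the retained $w_{j,k}$ with $j>j_*$. Its dimension is at most $n/a_*$. For $v\in\mathcal V$, relations (A.3), (A.4) and Lemma A.1(iv) give $\|X(v)-\tilde X(v)\|_{L^2}\le C\delta\|X(v)\|_{L^2}$. Since $\delta\le\eta$ is small, the same bound holds with $\tilde X(v)$ on the right.

Let $\mathcal H\subset L^2$ be the span of all $X(t)$ and $\tilde X(t)$, $1\le t\le n$. Define a linear map $T$ on $\mathcal H$ by $T\tilde X(v)=X(v)$ for $v\in\mathcal V$, and by $T=I$ on the orthogonal complement of $\tilde X(\mathcal V)$. Then $T-I$ has norm at most $C\delta\le1/2$ and rank at most $n/a_*$. Put $\hat X(t)=T\tilde X(t)$. By construction, $\hat x_j=x_j$ for $j>j_*$.

If $(\zeta_i)$ is an orthonormal basis of $\mathcal H$, then $\tilde X$ and $\hat X$ are the same linear function of $(\zeta_i)$ and $(T\zeta_i)$, respectively. By (2.1),
$$\mathrm{TV}(\hat X,\tilde X)\le\tfrac32\|T^*T-I\|_F\le C\eta.$$
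With (i), this bounds $\mathrm{TV}(\hat X,X')$.

Finally, let $a=2^j\le a_*$. Lemma A.1(i) and (A.4) give
$$\|\tilde X(w_{j,k})\|_{L^2}^2\le Ca^{2h+1},\qquad\|(X-\tilde X)(w_{j,k})\|_{L^2}^2\le C\delta^2a_*^ha^{h+1}.$$
Together with $\|T-I\|\le C\delta$, these imply both moment bounds. $\square$

The last two lemmas are deterministic.

**Lemma A.3.** *Let $M$ have rank $r$, and let $Q,V$ be orthonormal bases of its column and row spaces. For any $E$, the $r$ largest singular values satisfy*
$$|\sigma_q(M+E)^2-\sigma_q(M)^2|\le2\sigma_q(M)\|Q^\top EV\|+3\|E\|^2.$$

*Proof.* Put $D=M+E$. Then
$$DD^\top=DVV^\top D^\top+E(I-VV^\top)E^\top,$$
$$V^\top D^\top DV=V^\top D^\top QQ^\top DV+V^\top E^\top(I-QQ^\top)EV.$$
Weyl's inequality gives $0\le\sigma_q(D)^2-\sigma_q(Q^\top DV)^2\le2\|E\|^2$ and $|\sigma_q(Q^\top DV)-\sigma_q(M)|\le\|Q^\top EV\|$. Combine the two bounds. $\square$

**Lemma A.4.** *Assume (M2). Let $R$ have $r$ columns and singular values in $[c,C]$, and let $cI\le B\le CI$. Let $\lambda_1(a)\le\dots\le\lambda_r(a)$ be the nonzero eigenvalues of $Ra^{H+I/2}Ba^{H+I/2}R^\top$. Suppose $a$ is large, and the numbers $\lambda_q(a2^i)$, $0\le i<2\cdot4^r$, are given up to a relative error $\delta\le1/2$. Then a measurable function of these data, not depending on $R$, $B$ or $H$, recovers every $h_q$ with error at most $C(\delta+1/n)$.*

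*Proof.* Fix $k\le r$, and let $e_k(a)$ be the $k$-th elementary symmetric function of the $\lambda_q(a)$. For an index set $I$, write $h_I=\sum_{q\in I}h_q$. The Cauchy–Binet formula gives
$$e_k(a)=\sum_{|I|=|I'|=k}\det(R^\top R)_{I',I}\,\det B_{I,I'}\ a^{h_I+h_{I'}+k}.$$
There are at most $4^r$ terms, with bounded coefficients. The largest exponent is $t_k=\sum_{q>r-k}(2h_q+1)$. By (M2), every smaller exponent is at most $t_k-\gamma$. Since $\lambda_q(a)\asymp a^{2h_q+1}$, we also have $e_k(a)\asymp a^{t_k}$.

For large $a$, the vector $y(i)=e_k(a2^i)/e_k(a)$, $0\le i<2\cdot4^r$, therefore belongs to the set $\mathcal E$ of vectors of the form
$$y(i)=\alpha z^i+\sum_l\alpha_lz_l^i,\qquad\alpha\ge\tfrac12,\quad1\le z\le8^r,\quad0<z_l\le2^{-\gamma}z,$$
with fewer than $4^r$ indices $l$. Its leading base is $z=2^{t_k}$.

Let $y,y'\in\mathcal E$ have leading bases $z\ge z'$. The polynomial
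$$\sum_i\pi_it^i=\pi(t)=(t-z')\prod_l(t-z_l)\prod_l(t-z_l')$$
has degree less than $2\cdot4^r$ and bounded coefficients. Moreover,
$$\sum_i\pi_i\big(y(i)-y'(i)\big)=\alpha\,\pi(z)\ge\tfrac12(z-z')(1-2^{-\gamma})^{2\cdot4^r}.$$
Hence the leading base is a well-defined Lipschitz function on $\mathcal E$.

The data determine the true $y$ with error $C\delta$. From a fixed countable dense subset of $\mathcal E$, select the first element whose distance to the observed vector is within $1/n$ of the infimum. Its leading base determines $t_k$ with error $C(\delta+1/n)$. Finally, $2h_{r-k+1}+1=t_k-t_{k-1}$, with $t_0=0$. $\square$
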